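# From Conditional to Marginal Covariance in Ensemble Kalman Inversion: Lower Bounds for Gram-Matrix Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear Gaussian inverse problems in dimension $N$, inflated ensemble Kalman inversion with projected dropout recovers the *conditional* posterior covariance on its $r$-dimensional ensemble subspace. It uses $2r+3$ forward evaluations per iteration, and its rate is independent of the condition number $\kappa$ of the whitened forward map. We show that the *marginal* covariance on the same subspace is far more expensive. Our bounds cover every adaptive randomized method that sees these evaluations only through the exact Gram matrix of each iteration's residuals, provided $\min\{\kappa,N/r\}$ is sufficiently large. If $\kappa\ge N/r$, a small constant relative error takes $\Theta(N^2/r^2)$ iterations, the same order as recovering the whole Hessian. If $\kappa\le N/r$, relative error $c\sqrt{\kappa r/N}$ takes $\Omega(\kappa N/r)$ iterations, which is sharp up to a logarithm. We also show that generating $r$ independent centered posterior samples, at any fixed relative Wasserstein error in $(0,1)$, takes $\Theta((N/r)\min\{\kappa,N/r\})$ iterations.

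## 1 Introduction

A linear inverse problem with Gaussian noise and a Gaussian prior leads to the objective
$$
\Phi(\theta)=\tfrac12\|\Sigma_\nu^{-1/2}(x-F\theta)\|^2,\qquad \theta\in\mathbb R^N,
$$
where the prior enters as additional rows of $F$. The posterior covariance is the inverse of the Hessian $H=F^T\Sigma_\nu^{-1}F$. Ensemble Kalman inversion (EKI) treats this problem with $J\ll N$ particles and no adjoint.

Che, Huang, Mao and Wang [1] combine covariance inflation with projected dropout. Let the orthonormal columns of $Q\in\mathbb R^{N\times r}$ span the initial anomalies, with $r=J-1$. Their Theorems 1 and 2 show that the ensemble covariance tends to $Q(Q^THQ)^{-1}Q^T$. The contraction factor depends only on the step size.

This limit describes the uncertainty in $Q^T\theta$ when all other components of $\theta$ are known. The actual posterior covariance of $Q^T\theta$ is the marginal covariance
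$$
M_Q=Q^TH^{-1}Q\succeq(Q^THQ)^{-1},
$$
which can be much larger. Dropout lets the mean account for directions outside the subspace, so one may ask whether a similar device can do this for the covariance at a comparable rate. The target is only an $r\times r$ matrix. We show that it can nevertheless cost as much as all of $H$.

### 1.1 Contributions

Consider methods that receive the Gram matrix of $p=2r+3$ residuals per iteration, as the method of [1] does. Suppose that $\operatorname{cond}(H)\le\kappa^2$ and that $\kappa_*=\min\{\kappa,N/r\}$ is sufficiently large.

1. Approximating $M_Q$ to relative error $c\sqrt{r\kappa_*/N}$ requires $\Omega(\kappa_*N/r)$ iterations. For $\kappa\ge N/r$ this gives $\Omega(N^2/r^2)$ at constant accuracy. That bound persists for any fixed approximation factor $K\ge2$ once $\kappa\ge CK^3N/r$.
2. Generating $r$ independent centered posterior samples, at any fixed relative Wasserstein error below one, requires $\Omega(\kappa_*N/r)$ iterations.
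3. Chebyshev iteration or direct recovery of $H$ attains these bounds. The only gap is a factor $O(\log(2N/(r\kappa_*)))$ in the first one.

### 1.2 Literature Review

#### 1.2.1 Ensemble Kalman inversion

The subspace property of EKI appears in [2], and the inflated dynamics in [3]. Dropout [4] and noise injection [5] give linear convergence of the estimate beyond the initial span. Liu, Reich and Tong [4] also prove a query lower bound that is linear in $N$. The guarantees in [4, 5] concern the minimizer.

#### 1.2.2 Query lower bounds

For matrix–vector queries, lower bounds are known for linear systems and inverse traces [6, 7, 8], Gaussian sampling [7], and eigenspaces [9, 10]. Since $N$ products determine $H$, such bounds cannot give more than about $N/p$ ensemble iterations. Kacham and Woodruff [11] prove logarithmic lower bounds on the number of rounds of general linear measurements for low-rank recovery.

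The closest work is that of Dorn et al. [12], who show that minimizing a quadratic requires $\Omega(N\min\{\kappa,N\})$ exact function values. They use a Wishart Hessian, describe its conditional law on affine slices, and apply a posterior trace identity. Our starting point is the same. A Gram matrix can be simulated with $O(p^2)$ function values, so at $\kappa=N/r$ their result gives $\Omega(N^2/r^3)$ iterations for the minimizer.

Our bound for the covariance is larger by a factor $r$. It also concerns an output from which no solution vector can be read off. We handle this with the Brascamp–Lieb inequality [15] and an integration by parts familiar from Malliavin calculus [16].

### 1.3 Organization

Section 2 defines the model, and Section 3 gives the upper bounds. Section 4 proves the lower bounds. Section 5 lists what remains open.

## 2 Inverse Problem and Gram-Matrix Methods

Let $\mathcal H_\kappa=\{H:\kappa^{-2}I\preceq H\preceq I\}$, where $\kappa>1$. Fix $1\le r\le N$ and any $Q\in\mathbb R^{N\times r}$ with orthonormal columns $u_1,\dots,u_r$. We write $\|\cdot\|$ for Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

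A *Gram-matrix method of width $p$* runs for $T$ iterations. In each one it chooses $\theta^1,\dots,\theta^p\in\mathbb R^N$ and receives the exact numbers
$$
(F\theta^i-x)^T\Sigma_\nu^{-1}(F\theta^j-x),\qquad 1\le i,j\le p. \tag{1}
$$
Its choices and its output are arbitrary Borel functions of a random seed and all earlier answers. Computation and the storage of these answers are free.

The method of [1] has width $2J+1=2r+3$. Its anomaly transform and projection are expressed through (1). So is its mean update, because
$$
Y^T(YY^T+\Sigma)^{-1}=(I+Y^T\Sigma^{-1}Y)^{-1}Y^T\Sigma^{-1}.
$$
Adaptive masks, momentum and data-dependent anomalies also fit the model.

We consider two tasks. Each must be solved for every problem with $H\in\mathcal H_\kappa$.

- **Marginal covariance with accuracy $\varepsilon$.** With probability at least $2/3$, output $\widehat M$ such that $e^{-\varepsilon}M_Q\preceq\widehat M\preceq e^{\varepsilon}M_Q$.
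- **Posterior anomalies with accuracy $\varepsilon$.** Output $Z\in\mathbb R^{N\times r}$ that can be coupled to a matrix $\Xi$ with independent $\mathcal N(0,H^{-1})$ columns so that $\mathbb E\|Z-\Xi\|_F^2\le\varepsilon^2r\operatorname{tr}H^{-1}$. The output $Z=0$ has accuracy $1$.

Our lower bounds use only problems with $x=0$. The answers (1) are then linear functionals of $H$.

**Remark 1 (Stored responses).** The restriction to (1) matters: a method that stores $N$ response vectors can assemble $F$ in $O(N/p)$ iterations. Our proofs, however, only count linear functionals of $H$. Suppose a method also keeps $m$ linear combinations of earlier responses and forms inner products with them. Then the theorems hold with $Tp^2$ replaced by $Tp(p+m)$.

## 3 A Chebyshev Ensemble Method

The upper bounds use classical polynomial approximation.

**Proposition 1 (Upper bounds).** *If $p\ge2r+1$ and $0<\varepsilon\le1$, both tasks can be solved with*
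$$
T\le\lceil N/r\rceil\min\{\kappa\log(4/\varepsilon),\ \lceil N/r\rceil\}.
$$

*Proof.* Querying the origin and the columns of $X,Y\in\mathbb R^{N\times r}$ gives $Y^THX$. Letting $Y$ run through coordinate blocks gives $HX$ in $\lceil N/r\rceil$ iterations. Hence $\lceil N/r\rceil^2$ iterations determine $H$.

Let $\ell$ be the decreasing affine map of $[\kappa^{-2},1]$ onto $[-1,1]$. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil\frac\kappa2\log(4/\varepsilon)\rceil$. For $t\ge0$,
$$
g_t(\lambda)=\frac1{\lambda+t}\left(1-\frac{\mathsf T_d(\ell(\lambda))}{\mathsf T_d(\ell(-t))}\right)
$$
is a polynomial of degree $d-1$. Since $\mathsf T_d(\ell(-t))\ge\frac12e^{2d/\kappa}$, it approximates $(\lambda+t)^{-1}$ on $[\kappa^{-2},1]$ with relative error at most $\varepsilon/2$. The polynomial $g=\frac1\pi\int_0^\infty g_t\,t^{-1/2}dt$ therefore approximates $\lambda^{-1/2}$ with the same relative error.

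Output $Q^Tg_0(H)Q$ for the first task. For the second, output $g(H)G_0$ with $G_0\in\mathbb R^{N\times r}$ standard Gaussian. Each needs $d-1$ block products. ∎

## 4 Theoretical Analysis

Section 4.1 introduces the hard problems. Section 4.2 bounds the posterior variance in any subspace that a method can select. Section 4.3 uses this bound to show that the entries of $M_Q$ remain sensitive to unmeasured parts of $H$. Section 4.4 treats posterior anomalies.

### 4.1 A Wishart family

Take an integer $a$ with $\max\{100,r\}\le a\le N$, and set
$$
n=N+a+1,\qquad k=n/a,\qquad H=G^TG/n,\qquad R=H^{-1},
$$
where $G\in\mathbb R^{n\times N}$ is standard Gaussian. Then $n\le3N$, $\mathbb EH=I$ and $\mathbb ER=kI$. These and the distributional identities below are in [13, Section 3.2].

Let $\mathbb S$ be the space of symmetric $N\times N$ matrices with the trace inner product, and let $D=\dim\mathbb S$. The density of $H$ is
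$$
\rho(H)\propto(\det H)^{a/2}e^{-n\operatorname{tr}H/2}\,\mathbf 1_{\{H\succ0\}}.
$$
It is log-concave and $C^1$ on $\mathbb S$, and both $\rho$ and $\nabla\rho$ decay exponentially. On the positive definite cone,
$$
s:=\nabla\log\rho=\tfrac a2(R-kI),\qquad -\partial_B^2\log\rho=\tfrac a2\operatorname{tr}(RBRB). \tag{2}
$$

**Lemma 1 (Typical sizes).** *There is an absolute constant $L\ge9$ such that the event*
$$
\mathcal G=\{\|H\|\le L,\ \ \|R\|\le Lk^2,\ \ \operatorname{tr}R\le LNk,\ \ \|Q^TRQ\|\le Lk\}
$$
*has probability at least $0.99$. For each unit vector $u$, we have $k^3/L\le\|Ru\|^2\le Lk^3$ with probability at least $0.99$. Moreover, $\mathbb E\|Q^TRQ\|\le Ck$ and $\mathbb E\|R\|^8<\infty$.*

*Proof.* A standard Gaussian $m\times(m+b)$ matrix $G'$ with $m\ge2$ and $b\ge4$ satisfies
$$
\mathbb P\left(\|G'^\dagger\|\ge\frac{e\sqrt{m+b}}{b+1}\,t\right)\le t^{-b},\qquad t\ge1,
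$$
by [14, Proposition 10.4]. Thus $\mathbb P(\|R\|>e^2t^2k^2)\le t^{-a}$.

Extend $Q$ to a matrix $Q'$ with $a$ orthonormal columns. Then $n(Q'^TRQ')^{-1}$ is standard Wishart with $2a+1$ degrees of freedom. The same bound gives $\mathbb P(\|Q^TRQ\|>2e^2t^2k)\le t^{-a}$. These tails give the moment claims.

Gaussian concentration gives $\mathbb P(\|H\|>9)\le e^{-n/2}$, and Markov's inequality controls $\operatorname{tr}R$. Finally, block inversion shows that $\|Ru\|^2$ has the law of
$$
(n/\chi^2_{a+2})^2\,(1+\chi^2_{N-1}/\chi^2_{a+3}).
$$
Apply Markov's inequality to each chi-square variable and its reciprocal. ∎

In both theorems we choose $a=\lceil100LN/\kappa_*\rceil$. This is admissible when $\kappa_*\ge200L$, and it gives
$$
\frac{\kappa_*}{200L}\le k\le\frac{\kappa_*}{L},\qquad a\le\frac{200LN}{\kappa_*}. \tag{3}
$$
In particular, $H/L\in\mathcal H_\kappa$ on $\mathcal G$. We run the method on a problem with Hessian $H/L$ and $x=0$, and rescale its output so that it refers to $H$.

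Set $q=Tp^2$. We may assume $q<D$, since otherwise the claimed bounds are immediate.

Fix the seed. By orthonormalizing the measurements and adding further ones, we may assume that the method observes exactly $q$ numbers $y_l=\langle A_l,H\rangle$. Here the $A_l\in\mathbb S$ are orthonormal, and $A_l$ depends on $y_1,\dots,y_{l-1}$. Put
$$
\mathcal A=\operatorname{span}\{A_1,\dots,A_q\},\qquad \mathcal L_y=\sum_ly_lA_l+\mathcal A^\perp.
$$
Applying Fubini's theorem once per measurement gives $\int_{\mathbb S}f=\int_{\mathbb R^q}\int_{\mathcal L_y}f$ for Borel $f\ge0$. As in [12], the conditional law of $H$ is therefore the normalized restriction of $\rho$ to $\mathcal L_y$.

We call the seed together with $y$ the *transcript*. Conditional expectation given the transcript is written $\mathbb E_y$ or with a bar, as in $\bar R=\mathbb E_yR$.

### 4.2 Posterior variance in a selected subspace

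**Lemma 2 (Selected variance).** *Every orthogonal projection $P$ on $\mathbb R^N$ determined by the transcript satisfies*
$$
\mathbb E\operatorname{tr}(PR)\le k\left(2\,\mathbb E\operatorname{rank}P+\frac{10q}{n}\right).
$$

*Proof.* Integration by parts on $\mathbb S$ and on $\mathcal L_y$ gives
$$
\mathbb E\langle s,H-I\rangle=-D,\qquad \mathbb E_y\langle s,H-\bar H\rangle=-(D-q).
$$
Subtracting yields
$$
\mathbb E\langle\bar s,I-\bar H\rangle=q. \tag{4}
$$

Now fix the transcript, so that $\mathcal A$ and $P$ are fixed. Define $\varphi(W)=\int_{W+\mathcal A^\perp}\rho$ for $W\in\mathbb S$. This function is $C^1$, and it is log-concave by Prékopa's theorem on marginals (see [15]). Its restriction to $\mathcal A$ is a probability density, and $\nabla\log\varphi(\bar H)=\bar s$.

Let $W_*\in\mathcal A$ maximize $\varphi$, with value $\varphi_*$. A standard consequence of log-concavity (compare [17]) is
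$$
\int_{\mathbb S}\rho\sqrt{\varphi_*/\varphi}=\int_{\mathcal A}\sqrt{\varphi_*\varphi}\le\int_{\mathcal A}\varphi\Big(\frac{W+W_*}2\Big)dW=2^q. \tag{5}
$$

Let $\rho'$ be the Wishart law with $n$ degrees of freedom and mean $\Sigma=I-P/2$. Its relative entropy is
$$
\mathrm{KL}(\rho'\|\rho)=\tfrac n2\left(\log2-\tfrac12\right)\operatorname{rank}P\le\tfrac n{10}\operatorname{rank}P.
$$
We use Jensen's inequality, then the entropy inequality $\int\rho'f\le\mathrm{KL}(\rho'\|\rho)+\log\int\rho e^f$ with $f=\frac12\log(\varphi_*/\varphi)$, and then (5):
$$
\log\frac{\varphi_*}{\varphi(\Sigma)}\le\int\rho'\log\frac{\varphi_*}{\varphi}\le\tfrac n5\operatorname{rank}P+2q\log2.
$$
Concavity of $\log\varphi$ gives
$$
\langle\bar s,\Sigma-\bar H\rangle\ge\log\frac{\varphi(\Sigma)}{\varphi(\bar H)}\ge-\tfrac n5\operatorname{rank}P-2q\log2.
$$
Take expectations and insert (2) and (4):
$$
\tfrac a4\,\mathbb E[\operatorname{tr}(PR)-k\operatorname{rank}P]\le\tfrac n5\,\mathbb E\operatorname{rank}P+(1+2\log2)q.
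$$
The claim follows from $n=ak$. ∎

### 4.3 Marginal covariance

**Theorem 1 (Cost of the marginal covariance).** *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Suppose $\kappa_*=\min\{\kappa,N/r\}\ge C_0$. Let a Gram-matrix method of width $p$ compute $M_Q$ with accuracy $\varepsilon$ on $\mathcal H_\kappa$ in $T$ iterations.*

*(i) **Small relative error.** If $\varepsilon\le c_0\sqrt{r\kappa_*/N}$, then*
$$
Tp^2\ge cNr\kappa_*.
$$
*In particular, $Tp^2\ge cN^2$ if $\kappa\ge N/r$ and $\varepsilon\le c_0$.*

*(ii) **Any fixed factor.** If $\varepsilon=\log K$ with $K\ge2$, and $\kappa\ge C_0K^3N/r$, then*
$$
Tp^2\ge\frac{cN^2}{K^6\log K}.
$$

**Remark 2 (Contraction factors).** Suppose a method has accuracy $A\varrho^T$ on $\mathcal H_{N/r}$ for every $T$, where $A\ge1$, $0<\varrho<1$ and $N\ge C\max\{p,r\}$. Applying part (i) with $T=\lceil\log(A/c_0)/\log(1/\varrho)\rceil$ gives
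$$
1-\varrho\le C(p/N)^2\log(2A).
$$
For the conditional covariance, [1] attains any prescribed factor $\varrho\in(0,1)$.

The proof needs two more lemmas.

**Lemma 3 (Conditional fluctuations).** *For almost every transcript and all $u,w\in\mathbb R^N$,*
$$
\big(\mathbb E_y[w^T(R-\bar R)u]^4\big)^{1/2}\le\frac{15}a\,(u^T\bar Ru)(w^T\bar Rw).
$$

*Proof.* For a probability density $e^{-V}$ with $\nabla^2V\succ0$ on an open convex set, the Brascamp–Lieb inequality [15] states
$$
\operatorname{Var}\phi\le\mathbb E\,\Gamma(\phi),\qquad \Gamma(\phi)=\sup_{B\ne0}\frac{(\partial_B\phi)^2}{\partial_B^2V}.
$$
We apply it on $\mathcal L_y\cap\{H\succ0\}$. All moments below are finite by Lemma 1.

Write $b_u=u^TRu$. Since $\partial_BR=-RBR$, we have
$$
|\partial_B(w^TRu)|\le\sqrt{b_ub_w}\,\|R^{1/2}BR^{1/2}\|_F.
$$
By (2), $\Gamma(w^TRu)\le2b_ub_w/a$. Taking $w=u$ and using the chain rule gives
$$
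\operatorname{Var}_y(b_u^m)\le\frac{2m^2}a\,\mathbb E_yb_u^{2m},\qquad m=1,2.
$$
As $a\ge100$, these two inequalities imply $\mathbb E_yb_u^4\le2\bar b_u^4$.

Now let $\phi=w^T(R-\bar R)u$ and $g=3\bar b_u\bar b_w/a$. By Cauchy–Schwarz, $\mathbb E_y\Gamma(\phi)^2\le g^2$. Therefore
$$
\mathbb E_y\phi^4=(\mathbb E_y\phi^2)^2+\operatorname{Var}_y(\phi^2)\le g^2+4g\,(\mathbb E_y\phi^4)^{1/2}.
$$
Solving this inequality gives $(\mathbb E_y\phi^4)^{1/2}\le5g$. ∎

Let $v_i=Ru_i$ and $v\odot w=\frac12(vw^T+wv^T)$. As a function of $H$, the entry $u_i^TRu_j$ of $M_Q$ has gradient $-v_i\odot v_j$, whose norm is typically of order $k^3$. The next lemma shows that little of this gradient lies in the measured space $\mathcal A$.

From now on, $i$ and $j$ are uniform on $\{1,\dots,r\}$, independent of each other and of everything else. The expectation $\mathbb E_y$ also averages over them unless they are fixed. We write $P_{\mathcal A}$ for the orthogonal projection onto $\mathcal A$.

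**Lemma 4 (The gradient is not measured).** *Suppose $\eta:=\frac1k+\frac q{nrk}\le1$. With probability at least $0.97$,*
$$
\|P_{\mathcal A}(v_i\odot v_j)\|_F\le C\eta^{1/4}k^3.
$$

*Proof.* Let $\Pi$ be the spectral projection of $\bar R$ for eigenvalues above $4k$. Then $\operatorname{rank}\Pi\le\operatorname{tr}(\Pi\bar R)/(4k)$, so Lemma 2 gives
$$
\mathbb E\operatorname{tr}(\Pi\bar R)\le20kq/n. \tag{6}
$$
Split $v_i=d_i+z_i$, where
$$
d_i=\bar Ru_i+\Pi(R-\bar R)u_i,\qquad z_i=(I-\Pi)(R-\bar R)u_i.
$$
We show that $d_i$ is small and that $z_i\odot z_j$ is nearly orthogonal to $\mathcal A$.

Set $\mu=\|Q^T\bar RQ\|$. By Jensen's inequality and Lemma 1, $\mathbb E\mu\le Ck$. Let $P$ project onto the range of $\bar RQ$. Then
$$
\|\bar RQ\|_F^2=\|P\bar R^{1/2}\bar R^{1/2}Q\|_F^2\le\mu\operatorname{tr}(P\bar R).
$$
The second term of $d_i$ has conditional mean zero. Summing Lemma 3 over an orthonormal basis of the range of $\Pi$, we obtain
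$$
\mathbb E_y\|d_i\|^2\le\mu\omega,\qquad \omega=\frac1r\operatorname{tr}(P\bar R)+\frac{15}a\operatorname{tr}(\Pi\bar R).
$$
Lemma 2, (6) and $r\le a$ give $\mathbb E\omega\le C\eta k^2$. By Markov's inequality, with probability at least $0.98$ the transcript satisfies
$$
\mu\le Ck,\qquad \mathbb E_y\|d_i\|^2\le C\eta k^3. \tag{7}
$$

Fix such a transcript, and for the moment fix $i$ and $j$. Put $\sigma^2=60k\mu/a$, so that $N\sigma^2\le Ck^3$. By Lemma 3 and the definition of $\Pi$,
$$
\mathbb E_y(w^Tz_i)^4\le\sigma^4\|w\|^4,\qquad \mathbb E_y\|z_i\|^4\le N^2\sigma^4. \tag{8}
$$
The second bound follows from the first by Minkowski's inequality.

Let $\mathcal K$ be the conditional second-moment operator of the matrix $z_iz_j^T$. If $(z_i',z_j')$ is a conditionally independent copy, Cauchy–Schwarz and (8) give
$$
\|\mathcal K\|_{\rm HS}^2=\mathbb E_y\big[(z_i^Tz_i')^2(z_j^Tz_j')^2\big]\le N^2\sigma^8.
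$$
Also $q\le\eta nrk\le\eta n^2$. Since $\mathcal A$ is a $q$-dimensional space of symmetric matrices,
$$
\mathbb E_y\|P_{\mathcal A}(z_i\odot z_j)\|_F^2=\operatorname{tr}(P_{\mathcal A}\mathcal K)\le\sqrt q\,N\sigma^4\le C\sqrt\eta\,k^6.
$$

Finally,
$$
\|v_i\odot v_j-z_i\odot z_j\|_F\le\|d_i\|\|d_j\|+\|d_i\|\|z_j\|+\|z_i\|\|d_j\|.
$$
By (7) and (8), the right side has conditional mean at most $C\sqrt\eta\,k^3$ after averaging over $i,j$. Hence $\mathbb E_y\|P_{\mathcal A}(v_i\odot v_j)\|_F\le C\eta^{1/4}k^3$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* For (i), let $f(H)=u_i^TRu_j$, and let $\hat f=\widehat M_{ij}$ be its estimate. We show that $f$ cannot concentrate near $\hat f$ while its gradient along the slice is large.

Fix the transcript and $i,j$. Define
$$
\Theta=\max\left\{\|H\|,\ \frac{\|R\|}{k^2},\ \frac{\operatorname{tr}R}{Nk},\ \frac{\|v_i\|^2}{k^3},\ \frac{\|v_j\|^2}{k^3}\right\},\qquad \chi=\min\{1,(2-\Theta/L)_+\}.
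$$
Each of the five quantities $\vartheta$ in the maximum is locally Lipschitz, with directional derivatives bounded by $2\vartheta\|R\|\|B\|_F$ in direction $B$. Thus $\chi$ is $Ck^2$-Lipschitz and has compact support in the open positive definite cone.

On $\mathcal L_y$, define a tangent vector field and its weighted divergence by
$$
X=\chi\,(I-P_{\mathcal A})\nabla f,\qquad \delta X=-\operatorname{div}X-\langle s,X\rangle.
$$
Integration by parts gives
$$
\mathbb E_y[g\,\delta X]=\mathbb E_y\langle\nabla g,X\rangle \tag{9}
$$
for smooth $g$. Taking $g=\delta X$, integrating by parts once more and using (2), we get
$$
\mathbb E_y(\delta X)^2=\mathbb E_y\left[\tfrac a2\operatorname{tr}(RXRX)+\operatorname{tr}\big((\nabla X)^2\big)\right]. \tag{10}
$$
Here $\nabla X$ is the Jacobian along $\mathcal L_y$. The computation is valid for smooth compactly supported fields, and it extends to our Lipschitz field by mollification.

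On the support of $\chi$, we have $\|\nabla f\|_F\le Ck^3$ and $\|R\|\le Ck^2$. The first term of (10) is therefore at most $Cak^{10}$. For the second term, note that
$$
\nabla^2f[B]=(RBv_i)\odot v_j+v_i\odot(RBv_j).
$$
On the same support, $\|R\|_F^2\le\|R\|\operatorname{tr}R\le Cak^4$. Summing over an orthonormal basis of matrices $B$ gives
$$
\|\nabla^2f\|_{\rm HS}\le2\|R\|_F\|v_i\|\|v_j\|\le C\sqrt a\,k^5.
$$
Differentiating $\chi$ adds at most $Ck^5$ to $\|\nabla X\|_{\rm HS}$. Since $\operatorname{tr}((\nabla X)^2)\le\|\nabla X\|_{\rm HS}^2$, we conclude that $\mathbb E_y(\delta X)^2\le Cak^{10}$.

The estimate $\hat f$ is constant on $\mathcal L_y$. For $h>0$, apply (9) to $g=h\arctan((f-\hat f)/h)$, which is bounded by $2h$. Then average over the transcript and the indices:
$$
\mathbb E\left[\mathbf 1_{\{|f-\hat f|\le h\}}\,\chi\,\|(I-P_{\mathcal A})\nabla f\|_F^2\right]\le Ch\sqrt a\,k^5. \tag{11}
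$$

We now bound the left side from below, assuming $\eta\le\eta_0$ for a small absolute constant $\eta_0$. With probability at least $0.66$, the event $\mathcal G$ holds and the method succeeds. Since $\varepsilon\le1$, we then have $\|\widehat M-M_Q\|\le2\varepsilon Lk$. The mean squared error over the $r^2$ entries is at most $4\varepsilon^2L^2k^2/r$. So at least $99\%$ of the pairs $(i,j)$ satisfy
$$
|f-\hat f|\le h:=20L\varepsilon k/\sqrt r.
$$

Intersect this event with the bounds on $\|v_i\|$ and $\|v_j\|$ from Lemma 1 and with the event of Lemma 4. The intersection has probability at least $0.66-0.01-0.02-0.03>\frac12$. On it, $\chi=1$ and
$$
\|(I-P_{\mathcal A})\nabla f\|_F^2\ge\tfrac12\|v_i\|^2\|v_j\|^2-C\sqrt{\eta_0}\,k^6\ge\frac{k^6}{4L^2},
$$
provided $\eta_0$ is small enough. Now (11) and (3) imply
$$
\varepsilon\ge c\sqrt{r/a}\ge c\sqrt{r\kappa_*/N}.
$$

For small $c_0$, this contradicts the hypothesis on $\varepsilon$. Hence $\eta>\eta_0$. For large $C_0$, (3) gives $1/k\le\eta_0/2$. Therefore $q\ge\eta_0nrk/2\ge cNr\kappa_*$.

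For (ii), we turn the given method into one with accuracy $c_0$ on $\mathcal H_{N/r}$, for problems with $x=0$.

Accuracy is measured by the Thompson metric $\|\log(A^{-1/2}BA^{-1/2})\|$, so the usual median trick applies. Run the method $b$ times and select an output within distance $2\log K$ of more than half of the outputs. Except with probability $e^{-cb}$, such an output exists and has accuracy $3\log K$.

Set $\beta=K^{-6}$, $\gamma=\beta c_0/4$ and $m=\lceil\beta^{-1}\log(4/c_0)\rceil$. Let $H\in\mathcal H_{N/r}$, and let $S=M_Q^{-1}$ be its Schur complement on the range of $Q$. We have $QSQ^T\preceq H$, because $H^{-1/2}QSQ^TH^{-1/2}$ is an orthogonal projection.

Start from $S_0=0$. Given a known matrix $S_t$ with $0\preceq S_t\preceq S$, put
$$
H_t=H-(1-\gamma)QS_tQ^T.
$$
Then $\gamma H\preceq H_t\preceq H$, so $H_t\in\mathcal H_\kappa$ if $C_0\ge2/\sqrt{c_0}$. Each query to $H_t$ can be answered by one query to $H$.

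The Schur complement of $H_t$ is $U_t=S-(1-\gamma)S_t$. Run the amplified method on $H_t$, invert its output and divide by $K^3$. This gives $\widehat U_t$ with $\beta U_t\preceq\widehat U_t\preceq U_t$. Define $S_{t+1}=(1-\gamma)S_t+\widehat U_t$. Then $S_{t+1}\succeq0$ and
$$
0\preceq S-S_{t+1}=U_t-\widehat U_t\preceq(1-\beta)(S-S_t)+\gamma S.
$$
Hence $(1-c_0/2)S\preceq S_m\preceq S$, and $S_m^{-1}$ has accuracy $c_0$.

With $b=O(\log K)$, all $m$ steps succeed with probability at least $2/3$. Part (i) gives $mbTp^2\ge cN^2$, which proves (ii). ∎

### 4.4 Posterior anomalies

One could also try to improve the covariance by moving the anomalies out of the initial subspace until they resemble posterior samples. For this task the bound is sharp at constant accuracy throughout the range of $\kappa_*$ considered.

**Theorem 2 (Cost of posterior anomalies).** *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. If $\kappa_*\ge C_\varepsilon$, every Gram-matrix method of width $p$ that produces $r$ posterior anomalies with accuracy $\varepsilon$ on $\mathcal H_\kappa$ in $T$ iterations satisfies*
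$$
Tp^2\ge c_\varepsilon Nr\kappa_*.
$$

*Proof.* We first show that most of $\operatorname{tr}R$ comes from eigenvalues of order $k^2$. For $t>0$ and $W=(H+tI)^{-1}$, Gaussian integration by parts in $G$ gives
$$
\mathbb E\operatorname{tr}(HW)=\mathbb E\left[\operatorname{tr}W-\tfrac1n\operatorname{tr}(HW^2)-\tfrac1n\operatorname{tr}(HW)\operatorname{tr}W\right].
$$
Use $\operatorname{tr}(HW)=N-t\operatorname{tr}W$, $\operatorname{tr}(HW^2)\le\operatorname{tr}W$ and $n\ge N+1$. This yields $\mathbb E(\operatorname{tr}W)^2\le nN/t$.

Let $\Pi$ now be the spectral projection of $R$ for eigenvalues above $\tau$. Taking $t=1/\tau$ gives
$$
\mathbb E\operatorname{tr}((I-\Pi)R)\le2\,\mathbb E\operatorname{tr}W\le4N\sqrt\tau.
$$
Also $\operatorname{tr}R\ge N^2/\sum_l(1/R_{ll})$ and $\mathbb E(1/R_{ll})=(a+2)/n\le2/k$.

Put $\alpha=1-\varepsilon^2$ and $\sqrt\tau=\alpha k/3200$. By Markov's inequality, with probability at least $3/4$ the event $\mathcal G$ holds together with
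$$
\operatorname{tr}R\ge Nk/20,\qquad \operatorname{tr}((I-\Pi)R)\le\tfrac\alpha4\operatorname{tr}R. \tag{12}
$$

Fix such an $H$, and take expectations over the coupling of $Z$ and $\Xi$. Let $P$ project onto the range of $Z$. Since $\|(I-P)\Xi\|_F\le\|\Xi-Z\|_F$, we have $\mathbb E\|P\Xi\|_F^2\ge\alpha r\operatorname{tr}R$. On the other hand,
$$
\|P\Xi\|_F^2\le2\operatorname{tr}(P\Pi)\|\Xi\|^2+2\|(I-\Pi)\Xi\|_F^2.
$$
With (12), this gives $\mathbb E[\operatorname{tr}(P\Pi)\|\Xi\|^2]\ge c\alpha rNk$.

By [14, Proposition 10.1], $\mathbb E\|\Xi\|\le\sqrt{\operatorname{tr}R}+\sqrt{r\|R\|}$. Gaussian concentration, the event $\mathcal G$ and $rk\le n$ then give $\mathbb E\|\Xi\|^4\le C(Nk)^2$. Since $0\le\operatorname{tr}(P\Pi)\le r$, Cauchy–Schwarz implies $\mathbb E\operatorname{tr}(P\Pi)\ge c\alpha^2r$. Thus
$$
\mathbb E\operatorname{tr}(PR)\ge\tau\,\mathbb E\operatorname{tr}(P\Pi)\ge c\alpha^4rk^2.
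$$

Average over $H$ and apply Lemma 2 to obtain $c\alpha^4rk\le2r+10q/n$. By (3), the term $2r$ can be absorbed once $\kappa_*\ge C\alpha^{-4}$. Hence $q\ge c\alpha^4Nr\kappa_*$. ∎

## 5 Conclusion

The fast covariance convergence in [1] depends on its limit being a conditional covariance. At the same width, with $N/r$ large and $\kappa\ge N/r$, any Gram-matrix method needs order $N^2/r^2$ iterations to approximate the marginal covariance to a small constant error. That many iterations suffice to recover the whole Hessian.

Two questions remain open. For $\kappa\ll N/r$, Theorem 1 requires accuracy of order $\sqrt{r\kappa/N}$, and we have not determined the sharp dependence on $\varepsilon$ in that regime. Our bounds also concern only posterior uncertainty, so they do not settle the optimal rate for the ensemble mean.
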